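# Reinforcement Learning, Fictitious Play and Strong Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners who see only their own payoffs can have the same expected motion as stochastic fictitious play. This paper shows that, when players discount the past, the two models can still have opposite long run outcomes, and that the difference is coalitional. Take a finite game with deterministic payoffs, a large logit precision $\beta$, and a forgetting rate $\gamma$ that is small given $\beta$. Under fictitious play, every strict equilibrium has an expected lifetime of at least $e^{c\beta/\gamma}$. Under any payoff-based rule with the same expected motion, small steps and probabilities bounded away from zero, an equilibrium that coalitions can block lasts at most $e^{C/(\beta\gamma)}$. Under normalised Q-learning, a strong equilibrium lasts at least $e^{c/\gamma}$. With both notions defined to allow joint lotteries, every strict equilibrium of almost every game is either blocked or strong. In the limit, these Q-learners select the efficient outcome whenever one profile is strictly best for everyone, and stable matchings in every marriage market with strict preferences and costly rejection. If rejection is costly enough, fictitious play leaves everybody single.

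*Journal of Economic Literature* classification numbers: C72, C78, D83.

Keywords: Games, Reinforcement Learning, Fictitious Play, Strong Equilibrium, Matching.

## 1 Introduction

How much does it matter what players can see while they learn? A fictitious player observes her opponents and works out what each of her actions would have earned. A reinforcement learner knows only what she did and what she was paid. Hopkins (1999) discovered that this difference can be invisible in the expected motion of learning: for suitable functional forms, one differential equation approximates both models. He conjectured that removing information would only add variance around the solutions of that equation. He closed by asking for games in which the two models make clearly different predictions.

This paper answers that question for players who discount their experience. Consider a stag hunt in which Hare pays 3 for sure, while Stag pays 4 against Stag and 1 against Hare. Suppose that choice is precise and forgetting is slow. Then fictitious players hunt hare almost all of the time. Players who use the standard payoff-based version of the same rule, normalised Q-learning, hunt stag almost all of the time. The two processes have identical expected motion, and both conclusions hold from every initial condition.

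The reason is that players who cannot see each other behave, over long horizons, as though they could form coalitions. The first result makes this exact for any number of players and actions. Let $\beta$ be the precision of choice, taken large, and let $\gamma$ be the rate of forgetting, taken small given $\beta$. Under fictitious play, each strict equilibrium lasts for a time exponential in at least $\beta/\gamma$. If a coalition can block the equilibrium, then under *every* payoff-based rule with the same expected motion, subject to mild regularity, the exponent is at most of order $1/(\beta\gamma)$. If the equilibrium is strong, Q-learners hold it with an exponent of order at least $1/\gamma$. For almost every game these two cases are exhaustive.

The mechanism is simple. A player who rarely tries an action must put great weight on each trial, or her estimate of its value would not keep pace with that of a fictitious player. If a few of her trials happen to coincide with the trials of other members of a blocking coalition, all of them revise their estimates upward. This makes further coincidences more likely. A fictitious player is not persuaded, because in every other round she sees that the deviation would have failed.

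The second group of results identifies what Q-learners play in the long run, in the same limit. They select the efficient profile in games of common interest. They select a payoff dominant equilibrium in potential games, provided that it is strong. And they select the core in games of contract formation, provided that it can be reached by successive blockings, as it can in every marriage market.

There are several precedents. That lucky encounters between deviators can overturn risk dominance is an idea of Robson and Vega-Redondo (1996), who study imitation in a randomly matched population. Efficient outcomes have been obtained from satisficing (Karandikar et al., 1998), from learning automata with mutations (Chasparis, 2019), and from rules in which experimentation depends on moods or values (Pradelski and Young, 2012; Marden et al., 2014; Wang and Wu, 2026). Etesami and Srikant (2024) and Shah et al. (2024) design uncoupled rules that find stable matchings. Newton (2012) studies stochastic stability when coalitional moves are built into the dynamics. Banchio and Mantegazza (2022) show that Q-learners who update different actions at different speeds can become coupled and collude.

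Here, no joint moves are assumed, all actions are updated at the same expected speed, and the expected motion is that of fictitious play. To my knowledge, the characterisation by strong equilibrium, the bound covering all such payoff-based rules, and the selection results for normalised Q-learning are new.

Section 2 describes the models and Section 3 defines blocking. Section 4 gives the main result on the lifetimes of equilibria. Section 5 turns to equilibrium selection and Section 6 to matching. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Two Models with One Expected Motion

There are $N\ge2$ players. Player $k$ has a finite set $S_k$ of at least two actions and a deterministic payoff function $u_k$ on $S=\prod_k S_k$. Let $R$ be the largest difference between two payoffs of the same player. Player $k$ keeps a score $q_{ki}$ for each action $i$. In each round the players choose independently, with probabilities

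$$x_{ki}=\frac{e^{\beta q_{ki}}}{\sum_j e^{\beta q_{kj}}}. \tag{1}$$

Write $t$ for the realised profile and $\Delta$ for a change over one round.

Under *fictitious play*, the state is a discounted empirical distribution $\mu$ on $S$, with arbitrary initial value. After each round it is multiplied by $1-\gamma$, and mass $\gamma$ is added at $t$. The scores are $q_{ki}=\sum_{t'}\mu(t')u_k(i,t'_{-k})$. Therefore

$$\Delta q_{ki}=\gamma\,\big(u_k(i,t_{-k})-q_{ki}\big)\quad\text{for every } i. \tag{2}$$

With two players this is exponential fictitious play with forgetting, as in Section 8 of Hopkins (1999).

Under *Q-learning*, only the score of the chosen action changes:

$$\Delta q_{ki}=\min\{1,\gamma/x_{ki}\}\,\big(u_k(t)-q_{ki}\big)\quad\text{for } i=t_k. \tag{3}$$

The division by $x_{ki}$ goes back to Fudenberg and Levine (1998, Ch. 4), and the rule is that of Leslie and Collins (2005) with a constant step. Throughout, "Q-learning" means this normalised rule. Each initial score lies between the least and greatest payoff that the action can earn. It then remains there, so $x_{ki}\ge e^{-\beta R}/|S|$.

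For $\gamma$ below this bound, (2) and (3) both give $E\,\Delta q_{ki}=\gamma(\pi_{ki}-q_{ki})$, where $\pi_{ki}$ is the expected payoff to action $i$. In terms of probabilities,

$$E\,\Delta\log x_{ki}=\gamma\Big[\beta\pi_{ki}-\log x_{ki}-\sum_j x_{kj}\big(\beta\pi_{kj}-\log x_{kj}\big)\Big]+O(\gamma^2). \tag{4}$$

This is the perturbed replicator dynamic, equation (20) of Hopkins (1999).

Rule (3) is also a reinforcement model in the traditional sense. Define propensities $w_{ki}=e^{\beta q_{ki}}$ with total $Z_k$. Then $x_{ki}=w_{ki}/Z_k$, and the chosen action is reinforced by

$$\Delta w_{ki}=\beta\gamma Z_k\,\big(u_k(t)-q_{ki}\big)+O(\gamma^2). \tag{5}$$

Since $q_{ki}=\beta^{-1}\log x_{ki}+\beta^{-1}\log Z_k$, this is to first order Hopkins's perturbed reinforcement rule, with $\beta^{-1}\log Z_k$ as an endogenous aspiration level.

To separate the effect of information from that of functional form, a wider class is needed.

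**Definition 1** *A rule for player $k$ is* payoff-based *if it has an internal state that determines $x_k$ and is updated as a function of her own action and payoff. It* mimics fictitious play *if, for fixed $\beta$ and small $\gamma$:*

*(i) her probabilities are bounded below by a positive number independent of $\gamma$, and change by $O(\gamma)$ in each round;*

*(ii) at every state, (4) holds whenever the payoff to each action $i$ is drawn from any distribution on her possible payoffs, with $\pi_{ki}$ its mean.*

Condition (ii) asks that the expected motion be correct whatever the unseen environment may be. Q-learning qualifies. So does Hopkins's own rule without hypothetical reinforcement, his equation (32), once forgetting is added.[^1]

Constants $c,C>0$ may change from line to line. They depend on the game and on any fixed tolerances, but never on $\beta$ or $\gamma$. Terms $O(\gamma)$ and $O(\gamma^2)$ are uniform over states but may depend on $\beta$ and on the rule. "For large $\beta$ and small $\gamma$" means for every $\beta\ge\beta_0$ and every $\gamma$ below a threshold that may depend on $\beta$ and on the rule.

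[^1]: That rule is $\Delta q_{ki}=\gamma(1_{\{t_k=i\}}u_k(t)/x_{ki}-q_{ki})$. With positive payoffs and small $\gamma$, the scores stay in $[0,M]$ for $M=e|S_k|\max u_k$. Indeed, a score within $1/\beta$ of $M$ has probability at least $1/(e|S_k|)$ and so cannot pass $M$, and any other score moves by less than $1/\beta$. This gives (i).

## 3 Blocking and Strong Equilibrium

Fix a profile $s$. A *lottery* is a distribution $\nu$ on $S\setminus\{s\}$. Its *deviations* are the pairs $(k,i)$ with $i\ne s_k$ and $\nu_{ki}:=\nu(t_k=i)>0$. The *gain* of such a deviation is

$$E_\nu[u_k(t)\mid t_k=i]-u_k(s).$$

**Definition 2** *The profile $s$ is* blocked *if some lottery has all its gains positive. It is* strong *if every lottery has a negative gain.*

A lottery concentrated on one profile is an ordinary coalitional deviation. So a strong profile is a strict Nash equilibrium, and is strong in the pure strategy sense of Aumann (1959). General lotteries allow the coalition itself to be random. Each member evaluates a deviation conditionally on making it, as in Spohn's (2003) dependency equilibria.

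In the stag hunt, (Stag, Stag) is strong and (Hare, Hare) is blocked. Mutual defection in the prisoner's dilemma is also blocked.

**Lemma 1** *(a) If $s$ is strong, there are weights $\omega_{ki}>0$, for $i\neq s_k$, such that*

$$\sum_{k:\,t_k\ne s_k}\omega_{kt_k}\big(u_k(t)-u_k(s)\big)<0\quad\text{for all } t\ne s. \tag{6}$$

*(b) For Lebesgue almost all payoffs, every profile is either blocked or strong.*

**Proof:** (a) Consider the zero sum game in which the maximiser chooses $t\ne s$, the minimiser chooses $(k,i)$ with $i\neq s_k$, and the payoff is $1_{\{t_k=i\}}(u_k(t)-u_k(s))$. Every mixed strategy of the maximiser can be held to a negative payoff, so the value is negative. An optimal strategy of the minimiser satisfies (6), and a small perturbation makes every weight positive.

(b) Add $z$ to each $u_k(s)$, leaving all other payoffs fixed. This lowers every gain by $z$. If $s$ is not strong at $z$, it is blocked at every smaller value. Hence there is at most one $z$ at which it is neither. Both properties are open, and Fubini's theorem completes the proof. ∎

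## 4 How Long Does an Equilibrium Last?

Let $s$ be a strict equilibrium. Its *lifetime* $T_\rho$ is the first round in which the conditional probability that $s$ is not played is at least $\rho$. Say that learning *starts at $s$* if $q_{ki}=u_k(i,s_{-k})$ for all $k$ and $i$, with $\mu(s)=1$ in the case of fictitious play.

**Proposition 1** *Let $s$ be a strict equilibrium of a finite game and fix a sufficiently small $\rho>0$. There are $c,C>0$ such that the following hold for large $\beta$ and small $\gamma$.*

*(a) Under fictitious play started at $s$, $\;E\,T_\rho\ge e^{c\beta/\gamma}$.*

*(b) If $s$ is blocked and each player uses any payoff-based rule that mimics fictitious play, then from every initial state $\;E\,T_\rho\le e^{C/(\beta\gamma)}$.*

*(c) If $s$ is strong, then under Q-learning started at $s$, $\;E\,T_\rho\ge e^{c/\gamma}$.*

Together with Lemma 1, this gives a characterisation. In almost every game, a strict equilibrium can be held by some payoff-based mimic of fictitious play, with an exponent $\gamma\log E\,T_\rho$ that stays away from zero as $\beta$ grows, *if and only if it is strong*. The bounds in (a) and (b) also move in opposite directions as choice becomes more precise.

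The proof of (b) correlates the players' experiments while leaving each player's own probabilities unchanged. A payoff-based learner cannot distinguish this from a change in the game. Such changes of measure are familiar from lower bounds for bandit problems (Lai and Robbins, 1985).

**Proof:** Parts (a) and (c) are in the Appendix. For (b), measure payoffs so that $u_k(s)=0$ for all $k$, which does not affect (4). Let $\nu$ be a lottery whose gains are all at least $g>0$. Let $A$ be its set of deviations and $\nu_k$ its marginal on $S_k$. Note that $|A|\le|S|$. Take $\rho\le\min\{1/(2N),\,g/(4NR)\}$ and $L=4|S|(g+R)/g$. Define

$$\varepsilon=\Big(\sum_{(k,i)\in A}(\nu_{ki}/x_{ki})^L\Big)^{-1/L},\qquad \phi_{ki}=\frac{\varepsilon\nu_{ki}}{x_{ki}}.$$

Then $\sum_A\phi_{ki}^L=1$ and $\partial\log\varepsilon/\partial\log x_{ki}=\phi_{ki}^L$. Since $\sum_A\nu_{ki}\ge1$ and $\phi_{ki}\le 1$, we have $\varepsilon\le\sum_Ax_{ki}$. So $\varepsilon\le N$ always, and $\varepsilon\le N\rho\le1/2$ before $T_\rho$.

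*Correlated play.* Before $T_\rho$ we also have $x_{ks_k}\ge1/2$. Hence $y_k=(x_k-\varepsilon\nu_k)/(1-\varepsilon)$ is a probability vector. Let $P^*$ be the law of the process in which, until $T_\rho$, each profile is drawn from

$$\sigma=\varepsilon\nu+(1-\varepsilon)\prod_k y_k ,$$

after which play is independent as usual. The marginals of $\sigma$ are the $x_k$. By Definition 1(ii), therefore, (4) holds under $P^*$ with $\pi_{ki}=E_\sigma[u_k\mid t_k=i]$.

*The experiments grow.* Given $t_k=i$, with $(k,i)\in A$, the profile came from $\nu$ with probability $\phi_{ki}$. Thus $\pi_{ki}\ge g-(1-\phi_{ki})(g+R)$. Also,

$$\sum_jx_{kj}\pi_{kj}=E_\sigma u_k\le R\,\sigma(t\neq s)\le NR\rho .$$

Using $\phi^L(1-\phi)\le1/L$, we obtain for large $\beta$ and small $\gamma$

$$E^*\Delta\log\varepsilon\ge\gamma\Big[\beta\Big(g-\frac{|S|(g+R)}{L}-NR\rho\Big)-\log|S|\Big]-O(\gamma^2)\ge\frac{\beta\gamma g}{4}.$$

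By convexity of the exponential, $E^*\Delta\sqrt\varepsilon\ge\beta\gamma g\sqrt\varepsilon/8$. Summing over rounds gives

$$E^*\sum_{n<T_\rho}\sqrt{\varepsilon_n}\le\frac{8\sqrt N}{\beta\gamma g}. \tag{7}$$

By Definition 1(i), $\varepsilon$ is bounded below independently of $\gamma$. So (7) and Markov's inequality give $P^*(T_\rho\le m)\ge1/2$ for some $m=O(1/\gamma)$.

*The correlation is cheap.* Write $D$ for relative entropy and $x$ for the product of the $x_k$. On the support of $\nu$ we have $x_{kt_k}\ge\varepsilon\nu(t)$, so $D(\nu\|x)\le N\log(|S|/\varepsilon)$. Since $y_k\le x_k/(1-\varepsilon)$, we also have $(1-\varepsilon)D(y_k\|x_k)\le\varepsilon$. Convexity of $D$ gives

$$D(\sigma\|x)\le N\varepsilon\big(1+\log(|S|/\varepsilon)\big)\le C\sqrt\varepsilon .$$

By the chain rule and (7), the relative entropy of $P^*$ with respect to the true law $P$, over the first $m$ rounds, is at most $C/(\beta\gamma)$. For any event $F$ in those rounds, this relative entropy is at least $P^*(F)\log(1/P(F))-\log2$. Hence

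$$P(T_\rho\le m)\ge\tfrac14e^{-2C/(\beta\gamma)}.$$

This holds from every state, so $E\,T_\rho\le4m\,e^{2C/(\beta\gamma)}$. For small $\gamma$ the factor $4m$ is absorbed by enlarging $C$. ∎

Part (c) rests on the weights of Lemma 1. At a strong equilibrium, every coincidence of experiments reduces a weighted sum of the propensities to deviate, unless it involves an action whose score is far behind. Such actions are chosen with a probability exponentially small in $\beta$.

## 5 Equilibrium Selection

The *long run frequency* of a set of profiles $E$ is

$$\mathcal F(E)=\inf\ \liminf_{n\to\infty}\frac1n\sum_{m<n}P(t_m\in E),$$

where the infimum is over initial states. In particular, $\mathcal F(E)$ is a lower bound for the probability of playing in $E$ under any invariant distribution. A model *selects* $E$ if $\lim_{\beta\to\infty}\liminf_{\gamma\to0}\mathcal F(E)=1$.

Fictitious play is the benchmark. For a strict equilibrium $s$, let $d$ be the smallest loss from a unilateral deviation. Let

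$$r=\max_{k,i,t}\big[u_k(i,t_{-k})-u_k(s_k,t_{-k})\big]\ge0$$

be the largest regret that playing $s_k$ can ever cause.

**Proposition 2** *Suppose that $2Nr^2\le d^2$. There are $c,\beta_0,\gamma_0>0$ such that, under fictitious play, $\mathcal F(\{s\})\ge1-e^{-c\beta}$ for all $\beta\ge\beta_0$ and $\gamma\le\gamma_0$.*

**Proof:** In the Appendix. ∎

This is a sufficient condition of a familiar kind, in the spirit of Ellison (2000). Williams (2002) studies selection under stochastic fictitious play by large deviation methods. The condition says that $s$ is safe, and places no restriction on how inefficient it is. Q-learning behaves quite differently.

**Proposition 3** *Suppose that $u_k(s)>u_k(t)$ for every $k$ and every $t$ with $t_k\ne s_k$. There are $c,\beta_0,\gamma_0>0$ such that, under Q-learning, $\mathcal F(\{s\})\ge1-e^{-c\beta}$ for all $\beta\ge\beta_0$ and $\gamma\le\gamma_0$.*

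**Proof:** In the Appendix. ∎

The hypothesis holds whenever one profile is strictly best for all players. Examples are stag hunts, minimum effort games, and games of identical interest with a unique optimum. In Propositions 2 and 3, $\gamma_0$ does not depend on $\beta$, so the order of limits is irrelevant.

In the stag hunt of the Introduction, (Hare, Hare) has $d=2$ and $r=1$, and so satisfies Proposition 2. The profile (Stag, Stag) satisfies Proposition 3. The long run predictions of the two models are opposite.

Common interest is not essential. Recall that a game is a *weighted potential game* if there are a function $W$ on $S$ and numbers $a_k>0$ such that $u_k-a_kW$ does not depend on the action of $k$. This includes the rescaled partnership games of Hopkins (1999).

**Proposition 4** *Let $s$ be a strong equilibrium and let the players use Q-learning.*

*(a) In any game, fix $\eta>0$. For large $\beta$, the long run fraction of time at which $q_{ki}\le u_k(s)-2\eta$ for all $k$ and $i$ tends to zero in expectation as $\gamma\to0$, uniformly over initial states.*

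*(b) If the game is a weighted potential game, and $s$ gives every player strictly more than any other Nash equilibrium, pure or mixed, then $s$ is selected.*

**Proof:** In the Appendix. ∎

Part (a) eliminates every steady state or cycle of the expected motion along which all players' scores are below what a strong equilibrium would give them. This is so however stable it may be under the differential equation.

## 6 Matching and the Core

A *contracting game* has a finite set of contracts. Each contract $a$ has at least two parties and is worth $v_k(a)>0$ to party $k$. Each player is party to some contract, and values different contracts differently. She either names one of her contracts or stays out, an action written $\emptyset$ that pays zero. A contract is *signed* if all its parties name it. Naming $a$ pays $v_k(a)$ if it is signed, and $-\ell<0$ otherwise.

An *allocation* is a profile in which every named contract is signed. Every allocation is a strict equilibrium, so local stability cannot choose between them.

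A contract $a$ *blocks* the allocation $s$ if $v_k(a)>u_k(s)$ for all its parties. The corresponding *successor* of $s$ is the allocation in which they sign $a$, any partners they desert stay out, and the other contracts are unchanged. The *core* is the set of allocations that no contract blocks.

**Lemma 2** *An allocation is strong if it is in the core, and blocked otherwise.*

**Proof:** A blocking contract gives a degenerate lottery with positive gains. Conversely, suppose that a lottery has no negative gain at the allocation $s$, and take one of its deviations $(k,i)$. If $i=\emptyset$, the gain is $-u_k(s)<0$. So $i$ is a contract $a$. It must be signed with positive probability, since $-\ell<u_k(s)$. No party names $a$ in $s$, so $(l,a)$ is a deviation for each party $l$. Its gain is nonnegative, so $v_l(a)\ge u_l(s)$. The inequality is strict because values are distinct. Thus $a$ blocks $s$. ∎

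**Proposition 5** *Suppose that from every allocation some sequence of successors leads to the core. Then, for every $\ell>0$, Q-learning selects the core. If $\ell\ge\sqrt{2N}\max_{k,a}v_k(a)$, fictitious play selects the allocation in which everybody stays out.*

**Proof:** The second claim is Proposition 2 with $d=\ell$ and $r=\max v_k(a)$. The first is proved in the Appendix. ∎

A marriage market with strict preferences is the case in which the contracts are the mutually acceptable pairs. The core is then the set of stable matchings. Roth and Vande Vate (1990) prove that, from any matching in such a market, some finite sequence of satisfied blocking pairs leads to a stable matching. This is the hypothesis of Proposition 5.

**Corollary** *In every marriage market with strict preferences, played as a contracting game, Q-learning selects the set of stable matchings.*

The learners need not know their own preferences, or even that they are in a market.

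## 7 Conclusions

Two learning models can share their expected motion, and hence their steady states and local stability properties, and yet spend almost all of their time at different equilibria. Information about forgone payoffs protects an equilibrium against coincidences in the players' experiments. Without that information, an equilibrium needs to be proof against coalitions. This suggests where to look for a difference between the models: in games with a safe equilibrium that a coalition can block.

The results have limits. They concern long horizons, and all except Propositions 2 and 3 take $\gamma$ to be small given $\beta$. The fragility of blocked equilibria holds for every payoff-based rule that mimics fictitious play. The stability and selection of strong equilibria are proved only for rule (3), and use the fact that payoffs are deterministic. It remains open which of several strong equilibria is selected, and what is selected when there is none.

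## Appendix

The selection proofs compare the difficulty of entering a set with the difficulty of leaving it, as in Ellison (2000). Say that a pair of sets $K\subset U$ *holds with exponent $H$* if, from every state in $K$, the process stays in $U$ for $\lfloor e^H/2\rfloor$ rounds with probability at least $1/2$.

**Lemma 3** *Let $V$ be a function of the state and let $a<b$. Suppose that $Ee^{\Delta V}\le1$ at states with $a\le V<b$, and that $\Delta V\le h$ at states with $V<a$. Then $(\{V<a\},\{V<b\})$ holds with exponent $b-a-h$.*

**Proof:** An excursion out of $\{V<a\}$ starts at a value of at most $a+h$. By optional stopping, it reaches $b$ before returning with probability at most $e^{a+h-b}$. At most $n$ excursions start in $n$ rounds. ∎

**Lemma 4** *Suppose that $(K,U)$ holds with exponent $H\ge2$ and that $B$ is disjoint from $U$. Suppose that from every state in $B$ the process reaches $K$ within $m$ rounds with probability at least $e^{-G}$. Then, from any initial state, the upper limit of the expected fraction of time spent in $B$ is at most $8me^{G-H}$.*

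**Proof:** Put $n=\lfloor e^H/2\rfloor\ge e^H/4$. Begin a trial whenever the process is in $B$ and no trial is under way. The trial succeeds if $K$ is reached within $m$ rounds and the following $n$ rounds are spent in $U$. It ends as soon as its outcome is known.

Each trial accounts for at most $m$ visits to $B$, and succeeds with conditional probability at least $e^{-G}/2$. At most $1+M/n$ successful trials begin before round $M$. Hence the expected number of trials begun before $M$ is at most $2e^G(1+M/n)$. Multiply by $m/M$ and let $M\to\infty$. ∎

The *cost* of a prescribed sequence of profiles is minus the logarithm of its probability. It is the sum, over rounds and players, of $-\log x_{kt_k}$. An action *leads by $\eta$* if its score exceeds all the player's other scores by at least $\eta$. If every $s_k$ leads by $\eta$, the probability that $s$ is not played is at most $|S|e^{-\beta\eta}$.

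**Proof of Propositions 1(a) and 2.** Put

$$f=1-\mu(s),\qquad p=\frac{d}{r+d},\qquad \hat\beta=\beta(r+d),\qquad\eta=\frac{p^2}{48}.$$

For $i\ne s_k$,

$$\beta(q_{ki}-q_{ks_k})\le\beta\big(rf-d(1-f)\big)=\hat\beta(f-p). \tag{8}$$

If $s$ is played then $\Delta f=-\gamma f$, and otherwise $\Delta f\le\gamma$. Let $\Phi(f)=\int_0^f(p-z)^+dz$, which is concave and nondecreasing, and let $V=(1-\eta)\hat\beta\,\Phi(f)/\gamma$.

Suppose that $\eta\le f<p-\eta$. By (8), a profile other than $s$ has probability at most $|S|e^{-\hat\beta(p-f)}$, and it raises $V$ by at most $(1-\eta)\hat\beta(p-f)$. The profile $s$ lowers $V$ by at least $(1-\eta)\hat\beta\eta^2$. Hence, for large $\beta$,

$$Ee^{\Delta V}\le|S|e^{-\hat\beta\eta^2}+e^{-(1-\eta)\hat\beta\eta^2}\le1 .$$

At every state $\Delta V\le\hat\beta$. For $\gamma\le\eta$, Lemma 3 shows that $(\{f<\eta\},\{f<p-\eta\})$ holds with exponent

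$$H=\frac{\hat\beta}{\gamma}\Big(\frac{p^2}{2}-3\eta\Big)=\frac{7p^2\hat\beta}{16\gamma}.$$

On $\{f<p-\eta\}$, the probability that $s$ is not played is at most $|S|e^{-\hat\beta\eta}$. This proves Proposition 1(a).

Now, from any state, prescribe $s$ for $m=\lceil2\gamma^{-1}\log(1/\eta)\rceil$ rounds. After $n$ of them $f\le e^{-\gamma n}$, so at the end $f<\eta$. By (8), the cost is at most

$$m\log|S|+N\hat\beta\sum_{n\ge0}(e^{-\gamma n}-p)^+\le m\log|S|+N\hat\beta+\frac{N\hat\beta(1-p)^2}{2p\gamma}=:G.$$

If $2Nr^2\le d^2$, then $N(1-p)^2\le p^2/2$ and $p\ge2/3$. So the last term is at most $3p^2\hat\beta/(8\gamma)$. It follows that $H-G\ge p^2\hat\beta/(32\gamma)$ once $\beta$ and $1/\gamma$ exceed fixed constants. Lemma 4, with $B=\{f\ge p-\eta\}$, gives Proposition 2. ∎

The rest of the Appendix concerns Q-learning. Let $s$ be strong, and subtract $u_k(s)$ from all payoffs and scores of player $k$. Scale the weights of Lemma 1 so that each is at least 1 and the sum in (6) is at most $-2NR-3$. Let $\Omega$ be the largest weight. With $w_{ki}=e^{\beta q_{ki}}$, define

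$$\Lambda_s=\sum_k\sum_{i\ne s_k}\omega_{ki}w_{ki}+\sum_k|w_{ks_k}-1|. \tag{9}$$

**Lemma 5** *Let $0<\rho\le\min\{1/4,\,1/(2N\Omega R)\}$. On $\{\Lambda_s<\rho\}$, the probability that $s$ is not played is less than $2\rho$. There is $c>0$ such that, for large $\beta$ and small $\gamma$, the pair $(\{\Lambda_s<\rho/2\},\{\Lambda_s<\rho\})$ holds with exponent $c/\gamma$.*

**Proof:** Suppose that $\Lambda_s<\rho$. Then $|Z_k-1|<\rho$, so $1/2<Z_k<3/2$, and the first claim follows. Put $\eta=1/(2N\Omega)$. There are three kinds of round.

First, $t=s$. Each $q_{ks_k}$ moves toward zero without crossing it, so $\Lambda_s$ does not rise. Since $\beta|q_{ks_k}|\ge|w_{ks_k}-1|/2$, equation (5) also gives

$$\Delta\Lambda_s\le-\frac\gamma4\sum_k|w_{ks_k}-1|+O(\gamma^2). \tag{10}$$

Second, $t\ne s$ and every deviator has $q_{kt_k}\ge-\eta$. Call this a *near* deviation. By (5) and the choice of weights,

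$$\frac{\Delta\Lambda_s}{\beta\gamma}\le(-2NR-3)+N\Omega R\rho+\tfrac32N\Omega\eta+\tfrac32NR+O(\gamma)\le-1. \tag{11}$$

The first three terms bound the contribution of the deviators, and the fourth that of the other players.

Third, some deviator has $q_{kt_k}<-\eta$. This has probability at most $2|S|e^{-\beta\eta}$. In this round, as in any other, $\Delta\Lambda_s\le2N\Omega R\beta\gamma$.

Now suppose that $\rho/2\le\Lambda_s<\rho$. One of the two sums in (9) is at least $\rho/4$. If it is the second, then $t=s$ has probability at least $1/2$, and (10) gives $\Delta\Lambda_s\le-\gamma\rho/20$. If it is the first, some deviating action has probability at least $\rho/(6\Omega|S|)$. For large $\beta$, a near deviation then has probability at least $\alpha=\rho/(7\Omega|S|)$, and (11) applies. In either case, $\Delta\Lambda_s\le-\gamma\rho/20$ with probability at least $\alpha$.

Let $\theta=\eta/(4N\Omega R)$ and $V=\theta\Lambda_s/\gamma$. Only rounds of the third kind can raise $V$, and they raise it by at most $\beta\eta/2$. Therefore

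$$Ee^{\Delta V}\le1-\alpha\big(1-e^{-\theta\rho/20}\big)+2|S|e^{-\beta\eta/2}\le1$$

for large $\beta$. Lemma 3 gives the exponent $\theta\rho/(2\gamma)-\beta\eta/2$, which exceeds $\theta\rho/(3\gamma)$ for small $\gamma$. ∎

**Proof of Proposition 1(c).** If learning starts at $s$, then $\Lambda_s\le\Omega|S|e^{-\beta d}$. Apply Lemma 5 with $\rho/2$ in place of $\rho$. ∎

A *run* of player $k$ is a string of consecutive rounds in which she uses the same action $i$ and receives the same payoff $\pi$. Her cost in the run is the sum of the terms $-\log x_{ki}$. Put

$$\Gamma=\frac1{\beta\gamma}+\beta+(\log\gamma)^2 .$$

For fixed $\beta$ and small $\gamma$, we have $\Gamma\le2/(\beta\gamma)$.

**Lemma 6** *Fix $\eta,C_0>0$, and let $\beta\ge1$ and $\gamma\le1/2$. Suppose that a run lasts at most $C_0\beta/\gamma$ rounds, and that at the start of each round either (i) $|\pi-q_{ki}|\ge\eta$ or (ii) $i$ leads by $\eta$. Then its cost is at most $C\Gamma$. One of (i) and (ii) always holds if $\pi$ exceeds each of the player's other scores by $2\eta$.*

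**Proof:** The last statement is immediate. A round of type (ii) costs at most $|S|e^{-\beta\eta}$, so these rounds together cost at most $C/(\beta\gamma)$.

A round with $x_{ki}\le\gamma$ sets the score equal to $\pi$. So at most one round of type (i) has $x_{ki}\le\gamma$, and it costs at most $\beta R+\log|S|$.

The log odds $z=\log(x_{ki}/(1-x_{ki}))$ move monotonically during the run. In the remaining rounds of type (i), $z\ge\log\gamma$ and $|\Delta z|\ge\beta\gamma\eta/x_{ki}$. For each integer $j$, the number of these rounds with $z\in[j,j+1)$ is at most $1+\min\{1,e^{j+1}\}/(\beta\gamma\eta)$, and each costs at most $\log(1+e^{-j})$. Their total cost is at most

$$\sum_{j\ge\log\gamma-1}\log(1+e^{-j})+\frac1{\beta\gamma\eta}\sum_{j\in\mathbb Z}\min\{1,e^{j+1}\}\log(1+e^{-j}).$$

The first sum is at most $C(\log\gamma)^2$, and the second series converges. ∎

Call a state *ready for $s$* if $q_{ki}\le u_k(s)-2\eta$ for all $k$ and all $i\ne s_k$. To *settle on $s$* is to prescribe $s$ for $\lceil\beta/\gamma\rceil$ rounds. From a ready state this costs at most $C\Gamma$, by Lemma 6. The coefficient in (3) is at least $\gamma$, so afterwards

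$$|q_{ks_k}-u_k(s)|\le Re^{-\beta}\quad\text{for all }k, \tag{12}$$

while the other scores are unchanged. If $s$ is strong, it follows that $\Lambda_s<\rho/2$ for large $\beta$.

**Proof of Proposition 3.** Let $d_0>0$ be the least value of $u_k(s)-u_k(t)$ over all $k$ and all $t$ with $t_k\ne s_k$. Every state is ready for $s$, with $\eta=d_0/2$. Put $Y=\max_k(u_k(s)-q_{ks_k})$. By (12), for large $\beta$ the set $\{Y<d_0/4\}$ can be reached from anywhere, in $\lceil\beta/\gamma\rceil$ rounds, at cost at most $C\Gamma$.

If $Y<d_0/2$, every $s_k$ leads by $d_0/2$. The probability that $s$ is not played is then at most $|S|e^{-\beta d_0/2}\le1/2$, and so $\Delta Y\le2\gamma R$. If moreover $Y\ge d_0/4$ and $s$ is played, then $\Delta Y\le-\gamma d_0/4$. Let $\theta=d_0/(8R)$ and $V=\theta\beta Y/\gamma$. For $d_0/4\le Y<d_0/2$ and large $\beta$,

$$Ee^{\Delta V}\le|S|e^{-\beta d_0/4}+e^{-\theta\beta d_0/4}\le1 .$$

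By Lemma 3, $(\{Y<d_0/4\},\{Y<d_0/2\})$ holds with exponent $\theta\beta d_0/(8\gamma)$ whenever $\gamma\le\theta/2$. Finally,

$$\frac{\Gamma}{\beta/\gamma}=\frac1{\beta^2}+\gamma+\frac{\gamma(\log\gamma)^2}{\beta},$$

which is as small as we please once $\beta$ and $1/\gamma$ exceed fixed constants. By Lemma 4, the long run fraction of time with $Y\ge d_0/2$ is at most $e^{-c\beta/\gamma}$. The result follows. ∎

**Proof of Proposition 4.** (a) Let $B$ be the set of states in question. Every state in $B$ is ready for $s$, and for large $\beta$ the set $B$ is disjoint from $\{\Lambda_s<\rho\}$. Apply Lemma 4 with $G=C/(\beta\gamma)$ from settling and $H=c/\gamma$ from Lemma 5. The bound tends to zero with $\gamma$ once $\beta>C/c$.

(b) A strict equilibrium is isolated, so the other Nash equilibria form a compact set. Choose $\eta$ so that each of them gives every player $k$ at most $u_k(s)-4\eta$.

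Fix a large $\beta$. Let $\mathcal M$ be any limit, first as the horizon grows and then as $\gamma\to0$, of the expected empirical distributions of $q$. Write $h_{ki}=u_k(i,x_{-k})-q_{ki}$. For smooth $F$, we have $E\Delta F=\gamma\nabla F\cdot h+O(\gamma^2)$. Summing over rounds gives $\int\nabla F\cdot h\,d\mathcal M=0$.

First take the perturbed potential used by Hopkins (1999, Proposition 8),

$$F=\beta W(x)-\sum_ka_k^{-1}\sum_ix_{ki}\log x_{ki}.$$

Then $\nabla F\cdot h=\beta^2\sum_ka_k^{-1}\operatorname{Var}_{x_k}(h_k)$. So on the support of $\mathcal M$, $h_{ki}$ is independent of $i$, and the derivative of $x$ in the direction $h$ vanishes. Next take $F=\sum h_{ki}^2$. On the support, $\nabla F\cdot h=-2F$, so $h=0$ there.

At a state with $h=0$, the profile $x$ is a logit equilibrium. As $\beta\to\infty$, all such profiles approach the set of Nash equilibria. Given $\rho>0$, for large $\beta$ each such state therefore either plays $s$ with probability at least $1-\rho$, or has $q_{ki}<u_k(s)-2\eta$ for all $k$ and $i$. The latter condition defines an open set, which has $\mathcal M$-measure zero by (a). Hence $\liminf_{\gamma\to0}\mathcal F(\{s\})\ge1-\rho$. ∎

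**Proof of Proposition 5.** We construct, from every state, a sequence of profiles that ends by settling on a core allocation. It will consist of a bounded number of runs, each covered by Lemma 6.

Choose $\eta$ so that $4\eta$ is at most $\ell/2$, and at most the difference between any two of a player's values, counting $v_k(\emptyset)=0$. The score of a contract lies in $[-\ell,v_k(a)]$, and the score of $\emptyset$ is always zero. Call an action *live* for a player if its score exceeds $-\ell/2$, and *dead* otherwise. A player's *default* is her live action of highest value.

Suppose that she uses her default. If it is $\emptyset$ or is signed, her payoff exceeds all her other scores by $4\eta$, and the action stays live. If it is not signed, condition (i) of Lemma 6 holds, and the action dies within $C/\gamma$ such rounds. Lemma 6 covers both cases.

*Step 1: reach an allocation.* Prescribe that everybody uses her default. Dead actions are never chosen, so they stay dead. The profile changes only when an action dies, which happens at most $|S|$ times. Within $C/\gamma$ rounds the profile is therefore an allocation $s$, and all scores other than those of $s$ satisfy $q_{ki}\le u_k(s)-4\eta$.

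*Step 2: settle and clear.* Settle on $s$. By (12), each $s_k$ now leads by $3\eta$. If $s$ is in the core, stop.

Otherwise, take in turn each player $k$ and each live contract $a\ne s_k$. Let her name $a$ until it dies, while everyone else plays $s$. The contract is not signed, because $s$ is an allocation, so her run satisfies condition (i).

As long as all leads are at least $\eta$, we have $x_{ka}\le e^{-\beta\eta}$, and the run lasts at most $1+Ce^{-\beta\eta}/\gamma$ rounds. In each round, each score $q_{ls_l}$ changes by at most $2\gamma R$. Over all these runs, it changes by at most $C(e^{-\beta\eta}+\gamma)<\eta$. So the leads do remain above $\eta$, and the other players' runs satisfy condition (ii). At the end, the only live actions of player $k$ are $s_k$ and $\emptyset$.

*Step 3: block.* Let $a$ be the first blocking contract on a shortest sequence of successors from $s$ to the core. Prescribe that its parties name $a$ and that all others use their defaults. For a party $k$, the payoff $v_k(a)$ exceeds all her other scores by $4\eta$, so Lemma 6 applies. A deserted player names her old contract until it dies, and then stays out. Everybody else continues as before.

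Within $C/\gamma$ rounds the profile is the successor $s'$, and $q_{ki}\le u_k(s')-4\eta$ for all $i\ne s'_k$. Return to Step 2 with $s'$.

There are finitely many allocations, so the construction stops after a bounded number of steps. It takes at most $C\beta/\gamma$ rounds and, for small $\gamma$, costs at most $C/(\beta\gamma)$.

By Lemma 2, core allocations are strong. Fix a small $\rho$, and let $K$ and $U$ be the unions over the core of the sets $\{\Lambda_s<\rho/2\}$ and $\{\Lambda_s<\rho\}$. The construction ends in $K$, and $(K,U)$ holds with exponent $c/\gamma$ by Lemma 5. For large $\beta$, Lemma 4 shows that the long run fraction of time outside $U$ tends to zero with $\gamma$. On $U$, a core allocation is played with probability at least $1-2\rho$. Since $\rho$ can be arbitrarily small, the core is selected. ∎

## References

Aumann, R.J. (1959). "Acceptable points in general cooperative n-person games," in *Contributions to the Theory of Games IV*, 287-324. Princeton: Princeton University Press.

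Banchio, M., Mantegazza, G. (2022). "Artificial intelligence and spontaneous collusion," arXiv:2202.05946.

Chasparis, G.C. (2019). "Stochastic stability of perturbed learning automata in positive-utility games," *IEEE Trans. Automatic Control*, **64**, 4454-4469.

Ellison, G. (2000). "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Studies*, **67**, 17-45.

Etesami, S.R., Srikant, R. (2024). "Decentralized and uncoordinated learning of stable matchings: a game-theoretic approach," arXiv:2407.21294.

Fudenberg, D., Levine, D. (1998). *The Theory of Learning in Games*. Cambridge, MA: MIT Press.

Hopkins, E. (1999). "Two competing models of how people learn in games," working paper. Revised version in *Econometrica*, **70** (2002), 2141-2166. Section and equation numbers refer to the working paper.

Karandikar, R., Mookherjee, D., Ray, D., Vega-Redondo, F. (1998). "Evolving aspirations and cooperation," *J. Econ. Theory*, **80**, 292-331.

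Lai, T.L., Robbins, H. (1985). "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, **6**, 4-22.

Leslie, D.S., Collins, E.J. (2005). "Individual Q-learning in normal form games," *SIAM J. Control and Optimization*, **44**, 495-514.

Marden, J.R., Young, H.P., Pao, L.Y. (2014). "Achieving Pareto optimality through distributed learning," *SIAM J. Control and Optimization*, **52**, 2753-2770.

Newton, J. (2012). "Coalitional stochastic stability," *Games Econ. Behav.*, **75**, 842-854.

Pradelski, B.S.R., Young, H.P. (2012). "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, **75**, 882-897.

Robson, A.J., Vega-Redondo, F. (1996). "Efficient equilibrium selection in evolutionary games with random matching," *J. Econ. Theory*, **70**, 65-92.

Roth, A.E., Vande Vate, J.H. (1990). "Random paths to stability in two-sided matching," *Econometrica*, **58**, 1475-1480.

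Shah, V., Ferguson, B.L., Marden, J.R. (2024). "Trial-and-error learning in decentralized matching markets," arXiv:2411.02377.

Spohn, W. (2003). "Dependency equilibria and the causal structure of decision and game situations," *Homo Oeconomicus*, **20**, 195-255.

Wang, H., Wu, M. (2026). "How learning selects equilibria and when it leads to collusion," arXiv:2610.36306.

Williams, N. (2002). "Stability and long run equilibrium in stochastic fictitious play," working paper, Princeton University.
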